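# Breaking symmetry yields robust predefined-time differentiators of any order with only two gain singularities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predefined-time differentiator whose correction functions grow at most linearly needs a gain that blows up, and the customary single blow-up destroys robustness to noise. We ask how many blow-ups are needed when the correction functions may be nonlinear. We consider output-injection differentiators of order $n\ge1$ whose linear growth constant is locally integrable, except on approach to finitely many instants. Robustness means that bounded noise leaves an error after the deadline that is bounded independently of the initial error, and that vanishes with the noise. For odd correction functions, the least number of singular instants is $n+1$; the lower bound is topological. Without oddness, the least number is two, for every order. The two-singularity differentiator is exact for signals with a known bound on their $(n+1)$-th derivative, is uniformly Lyapunov stable, and has Levant's accuracy under small noise. Its correction functions are odd except for one term, which acts during one time interval.

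## 1. Introduction

A predefined-time differentiator must recover the first $n$ derivatives of a signal by a deadline $T_c$, however large the initial error is. Most designs are chains of $n+1$ integrators corrected by functions of the output error. Some unbounded gain is then unavoidable, and the designs differ in where they put it.

One family uses a time-varying gain (*TVG*) that diverges at the deadline [2, 3]. The correction functions can then be linear, or those of Levant's differentiator [4]. Aldana-López, Seeber, Gómez-Gutiérrez, Angulo and Defoort [1] obtain such algorithms by redesigning a time-invariant base differentiator. They prove that, for $n\ge1$, their redesign is uniformly Lyapunov stable if and only if its *TVG* is bounded. Other work shows that exact convergence under a linear growth bound forces an unbounded gain [5, 6]. Moreover, if every trajectory started before $T_c$ must vanish at $T_c$, then arbitrarily small noise can cause arbitrarily large errors [7].

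A second family, which includes the bounded-*TVG* case of [1], uses superlinear correction functions [8–11]. These designs can be robust, but the ratio of correction to output error is unbounded at every instant of a whole interval. Delays, extra states and general causal operators avoid the dilemma [12–14], but they leave this class of algorithms.

This raises a question that, to our knowledge, has not been studied: at how many instants must the gain of a nonlinear differentiator be unbounded, if it is to be robust? For linear correction functions, polynomial interpolation suggests $n+1$. We show that the general answer depends on a property that usually goes unmentioned, namely that the correction functions are odd. Since the problem is invariant under $y\mapsto-y$, oddness looks harmless. It is not.

We consider correction functions of at most linear growth, whose gain may blow up on approach to finitely many instants. Our main result is a robust predefined-time exact differentiator of arbitrary order with only **two** such instants. One never suffices. For odd correction functions, **$n+1$** are necessary and sufficient. In the odd case, this extends the loss of robustness found in [7] from one singularity to any number up to $n$.

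Several ingredients are borrowed. Noise that imitates a trajectory is used in [7, 14]. Following a uniformly convergent phase by Levant's differentiator is the scheme of [9]. The Borsuk–Ulam theorem is a classical tool against nonlinear recovery methods [15]; in that setting, adaptive measurements can circumvent it [16].

Section 2 states the problem and the results. Section 3 gives examples and comparisons, and Section 4 concludes. All proofs are in the Appendix.

**Notation.** We write $\lfloor x\rceil^\alpha=|x|^\alpha\operatorname{sign}(x)$ and $x^+=\max(x,0)$. The standard basis of $\mathbb R^{n+1}$ is $\mathbf b_0,\dots,\mathbf b_n$. The shift matrix $\mathbf U$ satisfies $\mathbf U\mathbf b_0=0$ and $\mathbf U\mathbf b_i=\mathbf b_{i-1}$ for $i\ge1$. Vector norms are Euclidean, and $\overline{\mathrm{co}}$ denotes the closed convex hull. The constant $C$ may change between occurrences, but never depends on the solution, the signal or the noise.

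## 2. Problem statement and Main Result

### 2.1. Problem statement and preliminaries

Fix $n\ge1$, $L\ge0$ and $T_c>0$. The signal $y$ satisfies $|y^{(n+1)}|\le L$ and is measured with a measurable noise $|\nu|\le N$. The differentiator is

$$
\dot z_i=-h_i(w,t)+z_{i+1}\quad(i<n),\qquad \dot z_n=-h_n(w,t),\qquad w=z_0-y-\nu, \tag{1}
$$

with Borel *correction functions* $\mathbf h=[h_0,\dots,h_n]^T$. The errors $e_i=z_i-y^{(i)}$ obey

$$
\dot{\mathbf e}=\mathbf U\mathbf e-\mathbf h(e_0-\nu,t)+\mathbf b_nd,\qquad d=-y^{(n+1)}. \tag{2}
$$

We call $\mathbf h$ *odd* if $\mathbf h(-w,t)=-\mathbf h(w,t)$.

**Definition 1.** The function $\mathbf h$ has *at most $m$ singularities* if

$$
\|\mathbf h(w,t)\|\le\gamma(t)(1+|w|)\qquad\text{for all }w,t, \tag{3}
$$

and there are instants $0=t_0<t_1<\dots<t_m\le T_c$ such that $\gamma$ is integrable on the compact subsets of each $[t_{j-1},t_j)$ and of $[t_m,\infty)$.

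The gain may thus blow up at any rate as $t\uparrow t_j$. Gains that are non-integrable to the right of an instant, such as those of a growing-memory least-squares filter at $t=0$, are not covered.

On each of these intervals, solutions are understood in Filippov's sense [17], with $\mathbf h$ regularized in $w$. Measurable noise need not have one-sided limits, so $\mathbf e(t_j)$ may be any limit point of $\mathbf e(t)$ as $t\uparrow t_j$. A solution is *unperturbed* if $d=\nu=0$. The worst-case error from the deadline on is

$$
E(N)=\sup\{\|\mathbf e(t)\|:\ t\ge T_c\},
$$

where the supremum runs over all initial errors, signals, noises $|\nu|\le N$ and solutions.

As in [1], the origin is *uniformly Lyapunov stable* if for every $\epsilon>0$ there is $\delta>0$ such that, without noise, $\|\mathbf e(s)\|\le\delta$ implies $\|\mathbf e(t)\|\le\epsilon$ for all $t\ge s\ge0$. We call (1) a *robust predefined-time differentiator* if all solutions extend to $[0,\infty)$, the origin is uniformly Lyapunov stable, $E(N)$ is finite for all $N$, and $E(N)\to E(0)=0$ as $N\to0$.

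**Problem 1.** Find the least $m$ for which a robust predefined-time differentiator with at most $m$ singularities exists.

### 2.2. Main results

Fix $\Lambda>0$ with $\Lambda\ge L$. The base differentiator is Levant's,

$$
g_i(w)=l_i\Lambda^{\frac{i+1}{n+1}}\lfloor w\rceil^{\frac{n-i}{n+1}},\qquad i=0,\dots,n.
$$

The gains $l_i$ are chosen so that (2), with $\mathbf h=\mathbf g$, $\nu=0$ and $|d|\le\Lambda$, is globally uniformly finite-time stable. Such gains exist for every $n$ [4, 18].

**Theorem 1.** *There are $0<t_1<t_2<T_c$, $\varepsilon>0$ and correction functions $\mathbf h$ such that (1) is a robust predefined-time differentiator with at most two singularities. Moreover:*

*(i) The bound (3) holds with $\gamma(t)=C/(t_j-t)$ on $[t_{j-1},t_j)$, and $\mathbf h(w,t)=\mathbf g(w)$ whenever $t\ge t_2$ or $|w|\le\varepsilon$.*

*(ii) For $N\le\varepsilon$, $t\ge T_c$ and every initial error,*

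$$
|e_i(t)|\le c\,\Lambda^{\frac{i}{n+1}}N^{\frac{n+1-i}{n+1}},
$$

*where $c$ depends only on $n$ and the $l_i$.*

*(iii) For every $N$ and $0\le s\le t\le t_2$, we have $\|\mathbf e(t)\|\le C(\|\mathbf e(s)\|+N+1)$.*

*(iv) The function $\mathbf h(\cdot,t)$ is continuous except at $w=0$. It is odd outside one time interval, on which its even part is a smoothed and dead-zoned $|w|$ times a bounded vector gain.*

*Proof.* See Appendix C. ∎

Table 1 outlines the construction, with time normalized so that $t_2=1$. The error is represented by its Taylor polynomial $p$. The first singularity removes one dimension. The even term folds the remaining hyperplane into a pointed cone. Corrections of linear growth then collapse that cone onto a ray, which the second singularity removes.

| Interval | Added correction | Resulting set of errors, without perturbations |
|---|---|---|
| $[0,\frac14)$ | simple pole at $\frac14$ | the hyperplane $p(\frac14)=0$ |
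| $[\frac14,\frac12)$ | multiple of $\lvert w\rvert$ | within a cone $\lVert p\rVert\le Kp(\frac34)$ |
| part of $[\frac12,\frac34)$ | relays at geometrically spaced levels | within a curve |
| end of $[\frac12,\frac34)$ | Lipschitz term | nonnegative constants |
| $[\frac34,1)$ | simple pole at $1$ | the origin |

*Table 1: The stages behind Theorem 1.*

The next result explains these ingredients. It uses only the signal $y=0$, so it applies for every $L\ge0$.

**Theorem 2.** *Let $\mathbf h$ have at most $m$ singularities. Then $E(N)=\infty$ for every $N>0$ in each of the following cases.*

*(a) $m\le n$ and $\mathbf h$ is odd.*

*(b) $m\le n$ and $\|\mathbf h(w,t)-\mathbf h(w',t)\|\le\gamma(t)(1+|w-w'|)$. In addition, for every $j$ and $s\in(t_{j-1},t_j)$, the unperturbed solution from $\mathbf e(s)$ is unique on $[s,t_j)$, and has a limit at $t_j$ that depends continuously on $\mathbf e(s)$.*

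*(c) $m\le1$ and some unperturbed solution exists on $[0,T_c]$.*

*Proof.* See Appendix C. ∎

Case (c) is a variant of the obstruction in [7]. The bound in case (a) is attained by a continuous-time form of deadbeat interpolation.

**Proposition 1.** *There is a robust predefined-time differentiator with odd correction functions and at most $n+1$ singularities.*

*Proof.* See Appendix C.1. ∎

Together, these results solve Problem 1: **the least number of singularities is $2$ in general, and $n+1$ among odd correction functions.** In particular, for $2\le m\le n$, robust designs with at most $m$ singularities exist and none of them is odd.

Theorem 2 exploits large initial errors. For odd designs that meet the deadline and have unique solutions, robustness fails even from the origin.

**Proposition 2.** *Let $\mathbf h$ be odd with at most $m\le n$ singularities. Assume that unperturbed solutions are unique in forward time between the singularities, and that those defined on $[0,T_c]$ vanish at $T_c$. Then there is $\epsilon>0$ with the following property. For every $N>0$, some solution with $y=0$, $\mathbf e(0)=0$ and $|\nu|\le N$ satisfies $\|\mathbf e(t)\|>\epsilon$ at some $t\le T_c$.*

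*Proof.* See Appendix C.1. ∎

**Remark 1.** The construction applies to any observable linear time-invariant pair $(\mathbf A,\mathbf C)$ of dimension $n+1$. By Heymann's lemma [20] and the observer canonical form, there are a constant gain $\mathbf K$ and a basis in which $\mathbf A-\mathbf K\mathbf C=\mathbf U$ and some combination of the outputs equals $e_0$. Adding the terms of Lemma 5, after rescaling time, gives an observer with two singularities. Its error at the second one is at most a constant times the supremum of the noise and the disturbance.

## 3. Examples and comparisons

The examples are analytical. Theorem 1 is an existence result: its gains are large and have not been optimized, and we report no simulations.

**Example 1.** Let $n=2$ and $L=0$, and consider

$$
\mathbf h=\frac{2w}{1-t}\begin{bmatrix}1\\0\\0\end{bmatrix},\qquad
\frac{2w}{2-t}\begin{bmatrix}t-1\\1\\0\end{bmatrix},\qquad
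\frac{2w}{3-t}\begin{bmatrix}(t-1)(t-2)/2\\t-3/2\\1\end{bmatrix}
$$

on $[0,1)$, $[1,2)$ and $[2,3)$, respectively. For continuous noise, the formula in the proof of Lemma 2(i) shows that the error polynomial at $t=3$ interpolates $\nu$ at $1,2,3$. Thus $e_2(3)=\nu(1)-2\nu(2)+\nu(3)$, whatever the initial error. By Theorem 2(a), no odd correction functions can achieve a uniform bound with only two singularities.

**Example 2.** Keep $n=2$ and consider a large circle of errors, centered at the origin, in the plane left by the first pole. An odd flow keeps antipodal points antipodal. Hence, just before the second pole, some point of the circle has $e_0=0$, and small noise can hide that error from the pole. The even term in Table 1 moves the whole circle to the side $p(\frac34)>0$. The subsequent stages remove the components that the second pole could not see.

For $n\ge2$ and $L>0$, the bases tabulated in [1] are the linear one and Levant's. Both lead to a single singularity, so Theorem 2(c) applies. A fixed-time base such as [11] avoids this, but is superlinear throughout $[0,T_c)$. Theorem 1 needs only Levant's base and two poles. These poles are simple, whereas the main redesign of [1] has a pole of order $n+1$.

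## 4. Conclusion

For output-injection differentiators of linear growth, with gains that blow up on approach to finitely many instants, robustness at a predefined time costs exactly two singularities. Requiring odd correction functions raises the cost to $n+1$. The symmetry of the differentiation problem therefore cannot always be imposed on its solution without loss.

Two questions remain open. One is whether the continuity assumption in Theorem 2(b) can be dropped. The other is how small the gains of a two-singularity design can be made.

## Appendix A. On the base differentiator

Let $\Lambda=1$ and $|\mathbf e|_h=\max_i|e_i|^{1/(n+1-i)}$. The following estimate is a standard consequence of homogeneity [18].

**Lemma 1.** *There are $\theta,c_0>0$ with the following property. For $\mathbf h=\mathbf g$, $|d|\le1$ and $\varrho=N^{1/(n+1)}$, the condition $|\mathbf e(0)|_h\le r$ implies*

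$$
|\mathbf e(t)|_h\le c_0\max(r,\varrho)\quad(t\ge0),\qquad |\mathbf e(t)|_h\le c_0\varrho\quad(t\ge\theta r).
$$

*Proof.* We use uniform finite-time stability and the continuous dependence of solution sets on the right-hand side [17, §8]. They give $\theta_0,\eta,M>0$ such that, if $\varrho\le\eta$ and $|\mathbf e(0)|_h\le1$, then $|\mathbf e|_h\le M$ on $[0,\theta_0]$ and $|\mathbf e(\theta_0)|_h\le\frac12$.

The system is invariant under $(t,e_i,\nu)\mapsto(\rho t,\rho^{n+1-i}e_i,\rho^{n+1}\nu)$. So for any positive $\rho\ge\varrho/\eta$, the bound $|\mathbf e(s)|_h\le\rho$ gives $|\mathbf e|_h\le M\rho$ on $[s,s+\theta_0\rho]$, and $|\mathbf e|_h\le\rho/2$ at the end of that interval.

For $r>0$, apply this successively with $\rho_k=\max(2^{-k}r,\varrho/\eta)$. The steps with $\rho_k>\varrho/\eta$ last at most $2\theta_0r$ in total. If $\varrho=0$, the solution reaches zero within that time. It stays there, because the estimate can be restarted with every $\rho>0$. The case $r=0$ follows by letting $r\downarrow0$. ∎

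## Appendix B. Polynomial coordinates and stages

Let $\mathcal P$ be the space of polynomials of degree at most $n$, with $\|p\|=\max_{[0,1]}|p|$, and let $\mathbf 1$ denote the constant one. Markov's inequality gives $\|p'\|\le D\|p\|$ with $D=2n^2$. For $t\in[0,1]$, represent the error by

$$
p_t(\sigma)=\sum_{i=0}^ne_i(t)\frac{(\sigma-t)^i}{i!}.
$$

Then $e_0(t)=p_t(t)$, and the norms $\|p_t\|$ and $\|\mathbf e(t)\|$ are equivalent, uniformly in $t$.

A function $H(w,t)\in\mathcal P$ defines correction functions $h_i=\partial_\sigma^iH(w,t)|_{\sigma=t}$. In these coordinates the drift $\mathbf U\mathbf e$ disappears, and the unperturbed dynamics read

$$
\dot p_t=-H(p_t(t),t). \tag{4}
$$

For $N>0$, an *$N$-solution* is a solution of

$$
\dot p_t\in-\overline{\mathrm{co}}\,H\big(p_t(t)+[-N,N],t\big)+\{r\in\mathcal P:\|r\|\le N\}.
$$

A Filippov solution of (4) is an $N$-solution for every $N>0$.

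**Definition 2.** A function $H$ on $[a,b)\subset[0,1]$, with $H(0,t)=0$, is a *stage with map* $\Psi:\mathcal P\to\mathcal P$ if $\Psi$ is globally Lipschitz and all $N$-solutions satisfy

$$
\|p_t\|\le C(\|p_s\|+N)\quad(a\le s\le t\le b),\qquad \|p_b-\Psi(p_a)\|\le CN. \tag{5}
$$

Since the maps are Lipschitz, consecutive stages form a stage whose map is the composition. Gaps are filled with $H=0$, whose map is the identity.

**Lemma 2.** *The following are stages.*

*(i) Pole: $H=\frac{2w}{b-t}\,q$, where $q\in\mathcal P$ and $q(b)=1$. Its map is $p\mapsto p-p(b)q$.*

*(ii) Lipschitz term: $H$ is continuous, globally Lipschitz in $w$ uniformly in $t$, and $H(0,t)=0$. Its map is the flow of (4).*

*(iii) Relay: $H=\phi(w)q$, where $q>0$ on $[a,b]$, $|\phi(w)|\le\ell|w|$, and $\phi(w)+\ell w$ is nondecreasing. Filippov solutions of (4) are unique in forward time, and the map is their flow.*

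*Proof.* (i) An $N$-solution satisfies $\dot p_t=-\frac2{b-t}(p_t(t)-\nu)q+r$ with $|\nu|,\|r\|\le N$. Put $x=p_t(b)$ and $\pi_t=p_t-xq$. Then $\dot\pi_t=r-r(b)q$, so $\pi_t$ changes by at most $CN$. Moreover,

$$
\dot x=-\frac{2(x-\nu)}{b-t}+f,\qquad f=r(b)+2\,\frac{p_t(b)-p_t(t)}{b-t},\qquad |f|\le N+2D\|p_t\|.
$$

Variation of constants gives

$$
x(t)=\Big(\frac{b-t}{b-s}\Big)^2x(s)+\int_s^t\frac{2(b-t)^2}{(b-u)^3}\nu(u)\,du+\int_s^t\Big(\frac{b-t}{b-u}\Big)^2f(u)\,du .
$$

Hence $|x(t)|\le|x(s)|+N+\int_s^t|f|$, and Gronwall's inequality yields the first bound in (5). In particular, $f$ is bounded. The last integral is then at most $(b-t)\sup|f|$ in absolute value, so $\limsup_{t\uparrow b}|x(t)|\le N$. This yields the second bound.

(ii) This is Gronwall's inequality.

(iii) The first bound in (5) follows from the growth of $\phi$. For two $N$-solutions, write $p_t-\tilde p_t=\beta_t-\alpha(t)q$. Here $\beta_t$ collects the initial difference and the integrated additive perturbations, so $\|\beta_t\|\le B:=\|p_a-\tilde p_a\|+2N$. Also $\alpha(a)=0$, and $\dot\alpha$ lies in the closed convex hull of the numbers $\phi(v)-\phi(\tilde v)$ with $|v-p_t(t)|\le N$ and $|\tilde v-\tilde p_t(t)|\le N$.

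If $\alpha q(t)>B+2N$, all such pairs satisfy $0<\tilde v-v\le2\alpha q(t)$. Monotonicity then gives $\dot\alpha\le2\ell\|q\|\alpha$. The case of negative $\alpha$ is symmetric. Therefore

$$
|\alpha|\le e^{2\ell\|q\|}\,(B+2N)\big/\min_{[a,b]}q,
$$

and $\|p_t-\tilde p_t\|\le C(\|p_a-\tilde p_a\|+N)$. Applying this to Filippov solutions and letting $N\to0$ gives uniqueness and a Lipschitz flow. Taking only $\tilde p$ to be a Filippov solution gives the second bound in (5). ∎

## Appendix C. Proof of the main result

We first build a stage with two poles whose map is zero, and then combine it with the base differentiator. Put $s_*=\frac34$ and

$$
\mathcal C_K=\{p\in\mathcal P:\|p\|\le Kp(s_*)\}.
$$

**Lemma 3 (folding).** *There is a Lipschitz stage $H=-M|w|\omega$ on $[\frac14,\frac12)$, with $\omega\in\mathcal P$, whose map sends the hyperplane $\{p(\frac14)=0\}$ into $\mathcal C_K$ for some $K\ge1$.*

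*Proof.* Choose distinct $u_1,\dots,u_n\in(\frac14,\frac12)$ and let $\omega(\sigma)=\prod_j\frac{\sigma-u_j}{s_*-u_j}$, so that $\omega(s_*)=1$. Define

$$
\mu=\min\Big\{\int_{1/4}^{1/2}\big(|p|-2|\omega|\big)^+\,dt:\ \|p\|=1,\ p(\tfrac14)=0\Big\}.
$$

A nonzero $p$ that vanishes at $\frac14$ cannot vanish at all the $u_j$. The integrand is therefore positive near some $u_j$, and $\mu>0$ by compactness. Take $M=2/\mu$.

The solution of (4) from $p^0$ in the hyperplane is $p^0+\alpha(t)\omega$, where

$$
\dot\alpha=M|p^0(t)+\alpha\,\omega(t)|,\qquad\alpha(\tfrac14)=0.
$$

Suppose that $\alpha(\frac12)<2\|p^0\|$. Since $\alpha$ is nondecreasing, we would have

$$
\alpha(\tfrac12)\ge M\int_{1/4}^{1/2}\big(|p^0|-2\|p^0\|\,|\omega|\big)^+dt\ge M\mu\|p^0\|=2\|p^0\|,
$$

a contradiction. So $\bar\alpha:=\alpha(\frac12)\ge2\|p^0\|$. The final polynomial $p$ satisfies $p(s_*)\ge\bar\alpha/2$ and $\|p\|\le(\frac12+\|\omega\|)\bar\alpha$. Take $K=1+2\|\omega\|$. ∎

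**Lemma 4 (collapsing).** *Let $K\ge1$, $s'\in[\frac12,s_*)$ and $\lambda\in\{1,2\}$. There is an odd stage on some $[s',s'')$, with $s''<s_*$, made of relays, whose map preserves $p(s_*)$. This map is constant on the slice $\{p\in\mathcal C_K:p(s_*)=c\}$ whenever*

$$
c\in\lambda\,4^k\,[\tfrac54,\tfrac52]\quad\text{for some }k\in\mathbb Z.
$$

*Proof.* Let $\phi$ be the odd function determined by $\phi(4v)=4\phi(v)$ and

$$
\phi(v)=\operatorname{sign}(v-2)\ \text{ on }[1,3],\qquad \phi(v)=16-5v\ \text{ on }[3,4].
$$

Then $|\phi(v)|\le|v|$, and $\phi(v)+5v$ is nondecreasing. We treat $\lambda=1$. For $\lambda=2$, replace $\phi(v)$ by $2\phi(v/2)$, which rescales the solutions by two.

Choose nodes $s'<a_1<\dots<a_n<s_*$ with $\frac52KD(s_*-a_1)\le\frac18$. Let $q_j\in\mathcal P$ equal one at $a_j$, and vanish at the other nodes and at $s_*$. Put

$$
V=\tfrac52KD\exp\Big(4\sum_j\|q_j\|\Big).
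$$

Choose $\delta>0$ so small that $V\delta<\frac18$, the windows $[a_j-\delta,a_j]$ are disjoint and lie in $(s',s_*)$, and $q_j\ge\frac12$ on the $j$-th window. On that window, set

$$
H=\frac4\delta\,\phi(w)\,q_j,
$$

and let $s''=a_n$. These are relays. None changes $p(s_*)$, and only the $j$-th changes $p(a_j)$.

Equation (4) commutes with $p\mapsto4p$, so it suffices to consider an initial $p\in\mathcal C_K$ with $c=p(s_*)\in[\frac54,\frac52]$. Then $\|p\|\le\frac52K$, and so $|p(a_j)-c|\le\frac18$. On the $j$-th window, $\|\dot p_t\|\le\frac4\delta\|q_j\|\,\|p_t\|$. Hence the derivative in $\sigma$ satisfies $\|p_t'\|\le V$ throughout the stage.

Let $v(t)=p_t(t)$. At the start of the $j$-th window, $|v-c|\le\frac18+V\delta<\frac14$, and thus $|v-2|<1$. Within the window,

$$
\dot v=p_t'(t)-\frac4\delta\,q_j(t)\,\phi(v).
$$

Therefore $\frac{d}{dt}|v-2|\le V-2/\delta<-1/\delta$ whenever $0<|v-2|<1$. It follows that $v(a_j)=2$.

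The final polynomial thus equals $2$ at $a_1,\dots,a_n$ and $c$ at $s_*$. These $n+1$ values determine it. ∎

**Lemma 5.** *There is a stage on $[0,1)$ whose map is zero. It consists of two poles, ending at $\frac14$ and $1$, and finitely many relays and Lipschitz terms. All of them are odd except the term of Lemma 3.*

*Proof.* **Step 1.** On $[0,\frac14)$, use a pole with $q=\mathbf 1$. Its map sends $\mathcal P$ into $\{p(\frac14)=0\}$. Lemma 3 then sends this hyperplane into $\mathcal C_K$.

**Step 2.** Apply Lemma 4 with $\lambda=1$ and $s'=\frac12$. The resulting map is Lipschitz, fixes $0$ and preserves $p(s_*)$, so it sends $\mathcal C_K$ into some $\mathcal C_{K'}$. On a later interval, ending at some $s''<s_*$, apply Lemma 4 again with $K'$ and $\lambda=2$. Let $\Psi$ be the composition of the two maps.

The intervals $4^k[\frac54,\frac52]$ and $4^k[\frac52,5]$ cover $(0,\infty)$. Every slice with $c>0$ is therefore collapsed to a point by one of the two maps, and hence by $\Psi$. The slice with $c=0$ is $\{0\}$. Since $c\mathbf 1\in\mathcal C_K$ for $c\ge0$,

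$$
\Psi(p)=\Psi\big(p(s_*)\mathbf 1\big)\qquad\text{for all }p\in\mathcal C_K.
$$

**Step 3.** For $c\in\mathbb R$, let $G(c)=\Psi(c\mathbf 1)-c\mathbf 1$. The function $G$ is odd and Lipschitz, with some constant $\ell$, and each polynomial $G(c)$ vanishes at $s_*$. Choose $0<\delta\le s_*-s''$ with $\ell D\delta\le\frac12$. For $t\in[s_*-\delta,s_*]$, put

$$
P_t(c)=c\mathbf 1+\frac{s_*-t}{\delta}\,G(c).
$$

By Markov's inequality, $|G(c)(t)-G(c')(t)|\le\ell D\delta|c-c'|$. So $c\mapsto P_t(c)(t)$ is the identity plus a $\frac12$-Lipschitz function. It has an odd, $2$-Lipschitz inverse $\zeta(\cdot,t)$, which is jointly continuous.

On $[s_*-\delta,s_*)$, set $H(w,t)=G(\zeta(w,t))/\delta$. This is an odd Lipschitz stage, and $P_t(c)$ solves (4). Its map therefore sends $\Psi(c\mathbf 1)$ to $c\mathbf 1$.

**Step 4.** On $[s_*,1)$, use a pole with $q=\mathbf 1$. It sends every constant polynomial to zero. ∎

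*Proof of Theorem 1.* First let $\Lambda=1$, and take $H$ from Lemma 5. Let $\operatorname{sat}$ be the projection onto $[-1,1]$, and let $\operatorname{dz}(w)=(|w|-2)^+\operatorname{sign}(w)$. With a smooth even probability density $\chi$ supported in $[-1,1]$, put

$$
\hat H(w,t)=\int H\big(\operatorname{dz}(w+u),t\big)\chi(u)\,du .
$$

This function is smooth in $w$, vanishes for $|w|\le1$, and lies in $\overline{\mathrm{co}}\,H(w+[-3,3],t)$. Define

$$
h_i(w,t)=\begin{cases}g_i(\operatorname{sat}w)+\partial_\sigma^i\hat H(w,t)\big|_{\sigma=t},&t<1,\\ g_i(w),&t\ge1.\end{cases} \tag{6}
$$

Items (i) and (iv) hold with $t_1=\frac14$, $t_2=1$ and $\varepsilon=1$.

The terms $\mathbf g(\operatorname{sat}w)$ and $d$ are bounded. Hence, on $[0,1]$, every solution of (2) is an $(N+C)$-solution for $H$. The first bound in (5) gives (iii), and shows that solutions continue through both singularities. Since the map of $H$ is zero, the second bound gives

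$$
\|\mathbf e(1)\|\le C(N+1)\qquad\text{for every initial error}.
$$

By Lemma 1, the error is then bounded on $[1,\infty)$ in terms of $N$ alone. For $N\le1$, we have $|\mathbf e(1)|_h\le r_0$ for a constant $r_0>0$. Lemma 1 then gives (ii), including exactness for $N=0$, with the deadline $T^1=1+\theta r_0$.

Uniform Lyapunov stability follows from Lemma 1 with $N=0$. Indeed, $\mathbf h=\mathbf g$ in $|w|<1$, and solutions that start small enough never leave this region.

For general $\Lambda$ and $T_c$, let $\tau=T_c/T^1$ and replace $h_i$ by

$$
\Lambda\tau^{n-i}\,h_i\Big(\frac{w}{\Lambda\tau^{n+1}},\frac t\tau\Big).
$$

Rescaling $t$ by $\tau$ and $e_i$ by $\Lambda\tau^{n+1-i}$ reduces the system to the case just treated. It also turns the normalized $g_i$ into those with parameter $\Lambda$. All claims follow, with $t_1=\tau/4$, $t_2=\tau$ and $\varepsilon=\Lambda\tau^{n+1}$. ∎

We turn to the lower bounds. We may assume $m\ge1$, by adding an instant if necessary. Choose $s_j\in(t_{j-1},t_j)$, call $[s_j,t_j]$ the $j$-th *window*, and let $J$ be $[0,T_c]$ with the interiors of the windows removed. For $R>0$, put

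$$
R_j=(1+R)\exp\Big(T_c+2\int_{J\cap[t_j,T_c]}\gamma\Big).
$$

The number $R_j$ depends on $s_{j+1},\dots,s_m$, but not on $s_1,\dots,s_j$.

**Lemma 6 (hidden errors).** *In cases (a) and (b) of Theorem 2, there are continuous solutions $\mathbf e^\pm$ of (2) on $[0,T_c]$, with $y=0$, whose half-difference $\boldsymbol\Delta=(\mathbf e^+-\mathbf e^-)/2$ satisfies $\|\boldsymbol\Delta(T_c)\|=R$. On the $j$-th window,*

$$
\dot{\boldsymbol\Delta}=\mathbf U\boldsymbol\Delta,\qquad\|\boldsymbol\Delta\|\le R_j,\qquad|\Delta_0|\le R_j(t_j-s_j).
$$

*The corresponding noises are $\pm\Delta_0$ on the windows and zero elsewhere. In case (a), $\mathbf e^\pm=\pm\boldsymbol\Delta$.*

*Proof.* Let $\mathbf h^\epsilon$ be the convolution of $\mathbf h$, in $w$, with a smooth even probability density supported in $[-\epsilon,\epsilon]$, where $\epsilon\le1$. It is locally Lipschitz in $w$, with a constant that is integrable on $J$. It inherits oddness in case (a), and the incremental bound in case (b).

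For $\mathbf x\in\mathbb R^{n+1}$, define $\mathbf e^\pm$ by $\mathbf e^\pm(0)=\pm\mathbf x$ and the following rules.

- On $J$, both solve $\dot{\mathbf e}=\mathbf U\mathbf e-\mathbf h^\epsilon(e_0,t)$.
- On a window, the half-difference solves $\dot{\boldsymbol\Delta}=\mathbf U\boldsymbol\Delta$, and the mean $(\mathbf e^++\mathbf e^-)/2$ is an unperturbed solution of (2).

In case (b), that unperturbed solution is unique. In case (a), the mean starts at zero, and we take the zero solution. This is a solution because the Filippov set of $\mathbf h$ at $w=0$ is nonempty, convex and symmetric.

In both cases, $\boldsymbol\Delta(t;\mathbf x)$ is continuous in $\mathbf x$. It is also odd in $\mathbf x$, since changing the sign of $\mathbf x$ exchanges $\mathbf e^+$ and $\mathbf e^-$. On $J$,

$$
\|\dot{\boldsymbol\Delta}\|\le(1+2\gamma)(1+\|\boldsymbol\Delta\|).
$$

This follows from (3) and $\mathbf e^\pm=\pm\boldsymbol\Delta$ in case (a), and from the incremental bound in case (b). On the windows, $\|\dot{\boldsymbol\Delta}\|\le\|\boldsymbol\Delta\|$. Integrating backward, $\|\boldsymbol\Delta(T_c)\|\le R$ implies $\|\boldsymbol\Delta\|\le R_j$ on the $j$-th window. It also implies a bound on $\|\mathbf x\|$ that is independent of $\epsilon$.

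Hence $\Omega=\{\mathbf x:\|\boldsymbol\Delta(T_c;\mathbf x)\|<R\}$ is a bounded, open, symmetric neighborhood of the origin in $\mathbb R^{n+1}$. By the Borsuk–Ulam theorem [19, §4], every continuous odd map from the boundary of such a set to $\mathbb R^m$, with $m\le n$, has a zero. Apply this to

$$
\mathbf x\mapsto\big(\Delta_0(t_1;\mathbf x),\dots,\Delta_0(t_m;\mathbf x)\big).
$$

We obtain an $\mathbf x$ with $\|\boldsymbol\Delta(T_c)\|=R$ and $\Delta_0(t_j)=0$ for all $j$. Since $\dot\Delta_0=\Delta_1$ on the windows, the bound on $|\Delta_0|$ follows.

Now let $\epsilon\to0$, passing to subsequences one interval at a time. On each interval of $J$, the functions $\mathbf e^\pm$ are bounded and equicontinuous by (3), and their limits are Filippov solutions [17, §7]. Across each window, the end states depend continuously on the initial states. The limit pair therefore has all the properties above, with $\mathbf h$ in place of $\mathbf h^\epsilon$.

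Finally, under the noises $\pm\Delta_0$, both trajectories present the same value $w=(e_0^++e_0^-)/2$ to the correction functions on each window. Hence both solve (2). ∎

*Proof of Theorem 2.* In cases (a) and (b), fix $N,R>0$. Choose $s_m,\dots,s_1$, in this order, so that $R_j(t_j-s_j)\le N$. The solutions of Lemma 6 have noise bounded by $N$, and one of them has norm at least $R$ at $T_c$. Since $R$ is arbitrary, $E(N)=\infty$.

In case (c), let $\bar{\mathbf e}$ be an unperturbed solution on $[0,T_c]$. For $R>N/t_1$, the function

$$
\mathbf e(t)=\bar{\mathbf e}(t)+R\big[(t-t_1)\mathbf b_0+\mathbf b_1\big]
$$

solves (2) on $[t_1-N/R,\,t_1]$ with the noise $\nu=R(t-t_1)$. By (3), it extends without noise backward to $0$ and forward to $T_c$. Gronwall's inequality gives $1+\|\mathbf e(t_1)\|\le C(1+\|\mathbf e(T_c)\|)$, with $C$ independent of $R$. Let $R\to\infty$. ∎

### C.1. Proof of the propositions

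*Proof of Proposition 1.* Let $t_j=j/(n+1)$. On $[t_{j-1},t_j)$, for $j=1,\dots,n+1$, use the pole of Lemma 2(i) with

$$
q_j(\sigma)=\prod_{1\le k<j}\frac{\sigma-t_k}{t_j-t_k}.
$$

The $j$-th map sets $p(t_j)$ to zero and leaves $p(t_1),\dots,p(t_{j-1})$ unchanged. The composition is therefore zero. This stage is odd, and so is the corresponding function (6). The rest of the proof of Theorem 1 applies unchanged. ∎

*Proof of Proposition 2.* Suppose the claim fails. Then for each $\epsilon>0$ there is $N(\epsilon)>0$ such that all solutions with $y=0$, $\mathbf e(0)=0$ and $|\nu|\le N(\epsilon)$ have norm at most $\epsilon$ up to $T_c$. We show that an unperturbed solution then shadows the trajectory $\boldsymbol\Delta$ of Lemma 6, taken with $R=2$.

Put $s_{m+1}=T_c$ and $\eta_{m+1}=1$, and make the following choices for $j=m,\dots,1$. Forward uniqueness implies continuous dependence on compact sets. So there is $\epsilon_j>0$ such that two unperturbed solutions that are $\epsilon_j$-close at $t_j$, one of norm at most $R_j$ there, are $\eta_{j+1}$-close at $s_{j+1}$. Put $N_j=N(\epsilon_j/2)$, choose $s_j$ with $R_j(t_j-s_j)\le N_j/2$, and put

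$$
\eta_j=\tfrac12e^{-T_c}\min(N_j,\epsilon_j).
$$

Let $\tilde{\mathbf e}$ be an unperturbed solution that is $\eta_j$-close to $\boldsymbol\Delta$ at $s_j$, and let $\mathbf P(t)=e^{\mathbf U(t-s_j)}\tilde{\mathbf e}(s_j)$. On the $j$-th window, $\|\mathbf P-\boldsymbol\Delta\|\le\frac12\min(N_j,\epsilon_j)$, and so $|P_0|\le N_j$.

The function $\tilde{\mathbf e}-\mathbf P$, extended by zero to $[0,s_j]$, is a solution from the origin whose noise is $-P_0$ on the window and zero before it. Its norm is therefore at most $\epsilon_j/2$. Thus $\tilde{\mathbf e}$ continues through $t_j$, is $\epsilon_j$-close to $\boldsymbol\Delta$ there, and is $\eta_{j+1}$-close to it at $s_{j+1}$.

Starting with $\tilde{\mathbf e}=\boldsymbol\Delta$ on $[0,s_1]$, induction gives $\|\tilde{\mathbf e}(T_c)\|\ge R-1=1$. This contradicts $\tilde{\mathbf e}(T_c)=0$. ∎

## References

[1] R. Aldana-López, R. Seeber, D. Gómez-Gutiérrez, M. T. Angulo, M. Defoort, A redesign methodology generating predefined-time differentiators with bounded time-varying gains, *Int. J. Robust Nonlinear Control* (2022), doi:10.1002/rnc.6315.

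[2] J. Holloway, M. Krstić, Prescribed-time observers for linear systems in observer canonical form, *IEEE Trans. Autom. Control* 64 (2019) 3905–3912.

[3] Y. Orlov, R. I. Verdes Kairuz, L. T. Aguilar, Prescribed-time robust differentiator design using finite varying gains, *IEEE Control Syst. Lett.* 6 (2022) 620–625.

[4] A. Levant, Higher-order sliding modes, differentiation and output-feedback control, *Int. J. Control* 76 (2003) 924–941.

[5] A. Shakouri, On the prescribed-time attractivity and frozen-time eigenvalues of linear time-varying systems, *Automatica* 140 (2022) 110173.

[6] O. F. Abdel Aal, J. Chen, J. Viola, Y. Chen, Fundamental limits of prescribed-time regulation: gain budgets, accuracy frontiers, and arrival costs, arXiv:2610.17484 (2026).

[7] R. Aldana-López, R. Seeber, H. Haimovich, D. Gómez-Gutiérrez, On inherent limitations in robustness and performance for a class of prescribed-time algorithms, *Automatica* 158 (2023) 111284.

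[8] E. Cruz-Zavala, J. A. Moreno, L. Fridman, Uniform robust exact differentiator, *IEEE Trans. Autom. Control* 56 (2011) 2727–2733.

[9] M. T. Angulo, J. A. Moreno, L. Fridman, Robust exact uniformly convergent arbitrary order differentiator, *Automatica* 49 (2013) 2489–2495.

[10] R. Seeber, H. Haimovich, M. Horn, L. Fridman, H. De Battista, Robust exact differentiators with predefined convergence time, *Automatica* 134 (2021) 109858.

[11] J. A. Moreno, Arbitrary-order fixed-time differentiators, *IEEE Trans. Autom. Control* 67 (2022) 1543–1549.

[12] R. Engel, G. Kreisselmeier, A continuous-time observer which converges in finite time, *IEEE Trans. Autom. Control* 47 (2002) 1202–1204.

[13] T. Raff, F. Allgöwer, An impulsive observer that estimates the exact state of a linear continuous-time system in predetermined finite time, *Mediterranean Conf. on Control and Automation*, 2007.

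[14] R. Seeber, H. Haimovich, Deterministically optimal robust exact differentiators of arbitrary order, arXiv:2609.15564 (2026).

[15] R. DeVore, R. Howard, C. Micchelli, Optimal nonlinear approximation, *Manuscripta Math.* 63 (1989) 469–478.

[16] D. Krieg, E. Novak, M. Ullrich, How many continuous measurements are needed to learn a vector?, arXiv preprint (2024).

[17] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*, Kluwer, 1988.

[18] A. Levant, Homogeneity approach to high-order sliding mode design, *Automatica* 41 (2005) 823–830.

[19] K. Deimling, *Nonlinear Functional Analysis*, Springer, 1985.

[20] M. Heymann, Comments on "On pole assignment in multi-input controllable linear systems", *IEEE Trans. Autom. Control* 13 (1968) 748–749.
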